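\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\DeclareMathOperator{\grad}{grad}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Optimality of Riemannian Stochastic Gradient Descent\\ on a Fixed Hadamard Manifold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Sakai and Iiduka bounded from above the number of steps that mini-batch Riemannian stochastic gradient descent (RSGD) takes on a Hadamard manifold. We determine the exact order of this number, for all randomized algorithms and on one given manifold. For $L$-smooth objectives with initial gap $\Delta$, gradient variance $\sigma^2$, and batch size $b$, finding an $\eps$-stationary point takes
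$\Theta\bigl(L\Delta\eps^{-2}(1+\sigma^2/(b\eps^2))\bigr)$
steps once $\eps$ is small. This holds on every Hadamard manifold of dimension at least $18$ whose curvature is bounded below. Dimension $12$ suffices if the manifold is symmetric or has Ricci curvature bounded above by a negative constant. Examples are $\R^{12}$, hyperbolic $12$-space, and the $5\times5$ positive definite matrices. The implied constants depend only on the dimension. On these manifolds RSGD is therefore optimal for every batch size, and the critical batch size has order $\sigma^2/\eps^2$.

\section{Introduction}
Learning problems are often posed on Hadamard manifolds, such as hyperbolic space \cite{NK} and the manifold of symmetric positive definite (SPD) matrices. The standard method for them is Riemannian stochastic gradient descent (RSGD), introduced by Bonnabel \cite{Bon}. Zhang and Sra \cite{ZS} obtained rates for geodesically convex objectives.

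Sakai and Iiduka \cite{SI} analyzed mini-batch RSGD without convexity. Their Theorem~3.4, a Riemannian form of a bound of Ghadimi and Lan \cite{GL}, implies that a constant multiple of
\begin{equation}\label{eq:rate}
\frac{L\Delta}{\eps^2}\Bigl(1+\frac{\sigma^2}{b\eps^2}\Bigr)
\end{equation}
steps suffices to bring the gradient norm down to $\eps$. For a different performance measure, their Theorem~3.10 derives a number of steps and a critical batch size by equating an upper bound with the target accuracy. Oowada and Iiduka \cite{OI} later treated increasing batch sizes. Upper bounds leave open how many steps are really needed, and whether a critical batch size belongs to the problem or only to the analysis.

Lower bounds are known in Euclidean space. Building on Carmon, Duchi, Hinder, and Sidford \cite{CDHS}, Arjevani and others \cite{Arj} proved that order $L\Delta\sigma^2\eps^{-4}$ stochastic gradients are necessary. Their dimension grows polynomially in $1/\eps$, so the result says nothing about a given space as $\eps\to0$. For exact oracles, a fixed dimension was recently shown to suffice. Ou and Paudice \cite{OP} proved that gradient descent is optimal up to logarithms in $\R^n$ for $n\ge6$, and \cite{GD7} proves its optimality for $n\ge7$. These three papers are the closest to ours. Some condition on the dimension is needed, since exact oracles allow faster methods for $n\le5$ \cite{HZ,OP}. On curved spaces, lower bounds have mainly concerned convex minimization \cite{HM,CB,Cri,Wu}.

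We prove that \eqref{eq:rate} is the exact order of the number of steps on a fixed Hadamard manifold (Theorem~\ref{thm:main}). Table~\ref{tab:compare} compares this with earlier results. There are two difficulties. First, a hard instance extends over a distance of order $\Delta/\eps$, where no chart need be close to an isometry, so it must be built intrinsically. Second, noise hides a steep feature less well than a shallow one. We therefore control the mean squared gradient of what is hidden, and not only its volume.

Several ingredients come from earlier work. Hidden paths appear in \cite{Ald,BM}, and oracles that reveal new information only with small probability appear in \cite{Arj}. Our smoothing is the sup-convolution of Lasry and Lions \cite{LL}, studied on manifolds in \cite{AF}. The use of exponential volume growth in lower bounds goes back to \cite{HM}.

Section~\ref{sec:prelim} defines the problem and collects the tools. Section~\ref{sec:main} constructs the hard instances, proves the main theorem, and identifies the critical batch size. Section~\ref{sec:concl} states what remains open.

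\begin{table}[htbp]
\centering
\caption{Bounds for finding an $\eps$-stationary point. The last two rows assume curvature bounded below.}\label{tab:compare}
\small
\begin{tabular}{lllll}
\toprule
Result & Space & Dimension & Oracle & Bound\\
\midrule
\cite[Theorem 3.4]{SI} & Hadamard & any & stochastic & upper, \eqref{eq:rate}\\
\cite{Arj} & Euclidean & $\mathrm{poly}(1/\eps)$ & stochastic & $\Omega(\eps^{-4})$\\
\cite{OP} & Euclidean & $\ge6$ & exact & $\widetilde\Omega(\eps^{-2})$\\
\cite{GD7} & Euclidean & $\ge7$ & exact & $\Omega(\eps^{-2})$\\
Theorem \ref{thm:main} & symmetric Hadamard & $\ge12$ & stochastic & two-sided, \eqref{eq:rate}\\
Theorem \ref{thm:main} & Hadamard & $\ge18$ & stochastic & two-sided, \eqref{eq:rate}\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Preliminaries}\label{sec:prelim}
Throughout, $M$ is an $n$-dimensional Hadamard manifold with distance $d$, closed balls $B(x,r)$, and a base point $o$. We write $d_a:=d(\cdot,a)$ and $t:=d_o$. A $C^1$ function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz with respect to parallel transport along geodesics. A function $U$ is \emph{$\mu$-semiconcave} if $U(\gamma(s))-\mu s^2/2$ is concave for every unit-speed geodesic $\gamma$.

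\subsection{Riemannian stochastic optimization problem}
Fix $L,\Delta>0$ and $\sigma\ge0$. An \emph{instance} consists of an $L$-smooth function $f:M\to\R$ with $f(o)-\inf f\le\Delta$ and a stochastic first-order oracle (SFO) $\mathsf G(x,\theta)\in T_xM$. We use the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item For all $x$, $\E_\theta\mathsf G(x,\theta)=\grad f(x)$ and $\E_\theta\norm{\mathsf G(x,\theta)-\grad f(x)}^2\le\sigma^2$.
\item At step $k$, the algorithm chooses any $x_k\in M$ as a measurable function of the earlier answers and its own random seed. It receives $\mathsf G(x_k,\theta_{k,i})$ for $b$ fresh independent samples $\theta_{k,1},\dots,\theta_{k,b}$.
\end{enumerate}
After $K$ steps, the algorithm outputs a point $\hat x$. Let $K_\eps(b)$ be the least $K$ for which some algorithm achieves $\Prob(\norm{\grad f(\hat x)}\le\eps)\ge1/2$ on every instance. As in \cite{SI}, exact values of $f$ are not supplied. In fixed dimension, they would remove the noise through finite differences.

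RSGD with step size $\alpha$ is the algorithm
\[
x_0:=o,\qquad x_{k+1}:=\Exp_{x_k}\Bigl(-\frac\alpha b\sum_{i=1}^b\mathsf G(x_k,\theta_{k,i})\Bigr).
\]

\subsection{Useful Lemmas}
The first lemma is \cite[Theorem 3.4]{SI} with the constants from its proof. That proof needs no regularity beyond $L$-smoothness.

\begin{lemma}\label{lem:upper}
If $0<\alpha\le1/L$, then RSGD satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E\norm{\grad f(x_k)}^2\le\frac{2\Delta}{\alpha K}+\frac{L\alpha\sigma^2}{b}.
\]
\end{lemma}

The second lists standard comparison facts \cite{BH,Pet}.

\begin{lemma}\label{lem:comp}
Suppose that the sectional curvature of $M$ is at least $-\chi^2$.
\begin{enumerate}[label=(\alph*)]
\item $\Exp_x^{-1}$ is $1$-Lipschitz, and $\Exp_x$ is $2$-Lipschitz on the ball of radius $1/\chi$ about $0$.
\item $d_a$ is convex. Away from $a$, its Hessian vanishes in the radial direction and is at most $1/d_a+\chi$. The Hessian of $d_a^2/2$ lies between $1$ and $1+\chi d_a$.
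\item The midpoint $m$ of $a$ and $a'$ satisfies $d(y,m)^2\le\frac12d(y,a)^2+\frac12d(y,a')^2-\frac14d(a,a')^2$.
\item The volume density in polar coordinates is at least $s^{n-1}$ at radius $s$, and $\mathrm{vol}\,B(x,r)\le C_nr^ne^{n\chi r}$.
\end{enumerate}
\end{lemma}

The third smooths a minimum of functions without creating small gradients. A member of a family is \emph{active} at $y$ if it attains the minimum there.

\begin{lemma}\label{lem:reg}
Let the curvature be at least $-\chi^2$, and let $\Lambda\ge1$ with $\chi\Lambda\le1$. Suppose that, near each point, $U$ is the minimum of $4$-semiconcave functions $U_i$ over a compact index set, where $U_i(y)$ and $\grad U_i(y)$ are continuous in $(i,y)$ and $\norm{\grad U_i}\le\Lambda+1$. Then
\[
F(x):=\max_{y\in M}\{U(y)-4d(x,y)^2\}
\]
has a unique maximizer $y(x)$, and $F$ is $32$-smooth with $\grad F(x)=8\,\Exp_x^{-1}y(x)$. Moreover, $\norm{\grad F(x)}$ is the norm of a convex combination of active gradients at $y(x)$.
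\end{lemma}
\begin{proof}
The maximized function is $4$-strongly concave, so $y=y(x)$ exists and is unique. The vector $-8\,\Exp_y^{-1}x$ lies in the convex hull of the active gradients, since otherwise a separating direction would increase that function. In particular, $d(x,y)\le\Lambda/4$.

Let $y'=y(x')$. By Lemma~\ref{lem:comp}(a), $d_{y'}^2-d_y^2$ is $2d(y,y')$-Lipschitz. Adding the strong concavity inequalities at $y$ and $y'$ thus gives $4d(y,y')^2\le8d(y,y')d(x,x')$, so $y(\cdot)$ is $2$-Lipschitz. Danskin's theorem gives the formula for $\grad F$. By Lemma~\ref{lem:comp}(a) and (b), its local Lipschitz constant is at most $8(2+1+\chi\Lambda)\le32$. Integrating along geodesics completes the proof.
\end{proof}

\section{Number of Steps Needed on a Hadamard Manifold}\label{sec:main}

\begin{assum}\label{asm}
The sectional curvature of $M$ is bounded below, and one of the following holds.
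\begin{enumerate}[label=(A\arabic*)]
\item $M=\R^n$ and $n\ge12$.
\item $n\ge12$, and $M$ is the product of a Euclidean space (possibly a point) and a nontrivial factor $M'$ whose Ricci curvature is bounded above by a negative constant.
\item $n\ge18$.
\end{enumerate}
\end{assum}

A symmetric Hadamard manifold has bounded curvature and is a product of a Euclidean space and Einstein factors with negative constants. It therefore satisfies (A1) or (A2) if $n\ge12$. This covers $d\times d$ SPD matrices with the affine-invariant metric for $d\ge5$, including the manifold used in the experiments of \cite{SI}.

The hard function increases with the distance from $o$, except along a narrow random track on which it decreases. The track crosses a chain of chambers. The floor of each chamber slopes back toward the entrance, so it does not indicate the exit. Inside a chamber, the track crosses a chain of smaller chambers, and so on.

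\subsection{Construction of Random Track}
Put $T:=L\Delta/(4096\eps^2)$. Until the proof of Theorem~\ref{thm:main}, lengths are measured in the unit $128\eps/L$. The curvature is then at least $-\chi^2$, with $\chi=0$ under (A1). Under (A2), the Ricci curvature of $M'$ is at most $-\chi_0^2<0$. The numbers $\chi\sqrt T$ and $\chi_0\sqrt T$ do not depend on $\eps$. Choose parameters as follows:
\[
\begin{array}{c|cccc}
&\nu&\lambda&\beta&\ell_1\\\hline
\text{(A1)}&12&1.24&0.826&T^{1/\lambda}\\
\text{(A2)}&12&1.24&0.826&T^{0.619}\\
\text{(A3)}&18&1.42&0.855&T^{1/\lambda}
\end{array}
\]
Let $\eta:=1/(100n)$, $A:=3/\eta^2$, $\Lambda:=\sqrt T/\log T$, and $\ell_0:=T$. For $j\ge1$, let
\begin{gather*}
\ell_{j+1}:=\ell_j^{1/\lambda},\qquad N_j:=\lceil\ell_{j-1}/\ell_j\rceil,\qquad\phi_j:=1/\log\ell_j,\\
w_j:=\sqrt{\ell_{j-1}}\,\log^2\ell_{j-1},\qquad\rho_j:=\ell_j^{0.808},\qquad R_j:=\ell_j^{\beta}.
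\end{gather*}
Let $J$ be the largest index with $\ell_J\ge\ell_*$, where $\ell_*$ is a large constant depending only on $n$.

At level $j$, we write $X\preceq Y$ if $X\le C(\log\ell_j)^CY$, and $X\ll Y$ if $X\preceq\ell_j^{-1/C}Y$. Here $C$, like the constants in $O(\cdot)$, depends only on $n$. In all three cases,
\begin{equation}\label{eq:scales}
w_j+\ell_{j+1}\ll\rho_j\ll R_j\ll\ell_j\ll\ell_{j-1},\qquad\sum_{j=1}^J\phi_j\le\frac6{\log\ell_*}.
\end{equation}
We choose $\ell_*$ so that this sum is as small as needed, and so that each of the finitely many relations $\ll$ used below absorbs constants and logarithms. We then take $T$ large, depending also on $M$, $L$, and $\Delta$. Under (A2) and (A3), $\ell_2\le T^{0.4992}$. Hence we may assume in all cases that
\begin{equation}\label{eq:curv}
J\ge3,\qquad\chi\Lambda\le1,\qquad(\chi+1/T)\ell_j\le\phi_j\quad(2\le j\le J).
\end{equation}

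We use the following ordered tree. The root has level $0$ and is \emph{branching}. A branching node of level $j-1$ has $N_j$ children of level $j$. A child is childless if it is the last child or has level $J$, and it is branching otherwise. Number the nodes $0,1,2,\dots$ in depth-first order, with parents before children. Thus, if $u$ has level $j<J$ and has a previous sibling, then $u-1$ is the last child of that sibling.

Each node contributes a geodesic segment, its \emph{stem}. The stem of the root starts at $o$ and has length $T$. Under (A2), we take it tangent to $M'$. Now let $u$, of level $j$, be the $i$-th child of $\pi$, and let $p_u$ be the end of the stem of $u-1$. Define a target $q_u$ as follows.
\begin{itemize}
\item If $j=1$, it is the point with $t=T+i\ell_1$ on the ray from $o$ through $p_u$.
\item If $j\ge2$, it is $\Exp_{p_\pi}\bigl((2\phi_{j-1}+(1-2\phi_{j-1})i/N_j)V_\pi\bigr)$.
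\end{itemize}
Identify the tangent spaces with $\R^n$ by a global orthonormal frame. Let the $\xi_u$ be independent and uniform in the unit ball, and put
\[
V_u:=\Exp_{p_u}^{-1}q_u+\phi_j\ell_j\xi_u,\qquad z_u:=\Exp_{p_u}V_u.
\]
The \emph{axis} $\gamma_u$ is the unit-speed geodesic segment from $p_u$ to $z_u$. The stem of $u$ is the whole axis if $u$ is childless, and its initial fraction $2\phi_j$ otherwise.

The stems, taken in order, form the unit-speed \emph{track} $\Gamma:[0,S]\to M$. Let $\tau_u$ be the time at which the stem of $u$ starts, and let $e_u$ be the end of the last stem in the subtree of $u$. Let $\F_u$ be the $\sigma$-algebra generated by $\xi_1,\dots,\xi_u$.

Call a unit-speed curve \emph{outgoing} if $t$ has slope at least $1-\eta^2/2$ along it. Equivalently, its velocity is within $\eta$ of $\grad t$.

\begin{lemma}\label{lem:track}
For all values of the $\xi$'s and every node $u$ of level $j\ge1$, the following hold.
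\begin{enumerate}[label=(\alph*)]
\item $0.9\ell_j\le\norm{V_u}\le1.1\ell_j$, and $\gamma_u$ is outgoing. Hence $\Gamma$ is outgoing.
\item $d(e_u,z_u)\le\ell_{j+1}$ and $|t(e_u)-t(q_u)|\le3\phi_j\ell_j$. If $j\ge2$, then $d(e_u,q_u)\le3\phi_j\ell_j$.
\item The stems in the subtree of $u$ have total length at most $1.2\ell_j$, and its axes lie in $B(p_u,1.3\ell_j)$. Also, $S\le3T$.
\item The values $t(p_u)$ of distinct nodes of level $j$ differ by at least $\ell_j/2$. So do the values $t(q_u)$ of distinct siblings.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) and (b) by induction along the track.

If $j=1$, then $V_u=\ell_1\grad t(p_u)+O(\phi_1\ell_1)$. The slope of $t$ along $\gamma_u$ starts at $1-O(\phi_1)$ and does not decrease, because $t$ is convex. Convexity and the triangle inequality also give $|t(z_u)-t(q_u)|\le\phi_1\ell_1$.

Let $j\ge2$. Let $q'$ be the target of the previous sibling, or $p_u$ if there is none. Then $q'$ and $q_u$ lie on $\gamma_\pi$, and
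\[
d(p_u,q')\le3\phi_j\ell_j,\qquad d(q',q_u)/\ell_j=\norm{V_\pi}/\ell_{j-1}+O(\phi_j).
\]
Hence $\norm{V_u}/\ell_j=\norm{V_\pi}/\ell_{j-1}+O(\phi_j)$. By \eqref{eq:curv} and Lemma~\ref{lem:comp}(a), $d(z_u,q_u)\le2\phi_j\ell_j$. The mean slope of $t$ along $\gamma_u$ is therefore within $O(\phi_j)$ of its mean slope from $q'$ to $q_u$. Since $t\ge T/2$ on $\gamma_u$, Lemma~\ref{lem:comp}(b) and \eqref{eq:curv} show that the slope varies by $O(\phi_j)$ along $\gamma_u$.

The errors add up over the levels to $O(\sum_j\phi_j)$, which proves (a). If $u$ is childless, then $e_u=z_u$. Otherwise its last child $v$ has $q_v=z_u$ and $z_v=e_u$. The estimates above thus give (b). Parts (c) and (d) follow from (a), (b), and the definition of the targets, since length and increase of $t$ agree up to a factor $1-\eta^2/2$ on outgoing curves.
\end{proof}

\subsection{Objective Function and Its Stationary Points}
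Define $\omega$ on $[0,\infty)$ by $\omega(0)=0$ and $\omega'(r)=\min\{r,\Lambda\}$. Then $(\omega')^2\le2\omega$ and
\[
\omega(w_j)\ge\tfrac12\ell_{j-1}\log\ell_{j-1}>10\ell_{j-1}.
\]
A \emph{piece} of a node of level $j$, with center $a$, radius $\varrho$, and depth $h$, is the function
\begin{equation}\label{eq:piece}
g:=\omega(\psi)-h,\qquad\psi:=\max\Bigl\{\frac{w_j}{w_j+\varrho}(d_a-\varrho)_+,\ d_a-2\varrho\Bigr\},
\end{equation}
where $\psi=d_a$ if $\varrho=0$. The first entry attains the maximum wherever $d_a<2\varrho+w_j$. A piece of large radius therefore has a gentle wall. We use two kinds of pieces.
\begin{itemize}
\item For each point $\Gamma(s)$ of its stem, a node has a \emph{track piece} with center $\Gamma(s)$, radius $0$, and depth $2s$.
\item For each $s\in[\phi_j\norm{V_v},\norm{V_v}]$, a branching node $v$ of level $j\ge1$ has a \emph{chamber piece} with center $\gamma_v(s)$, depth $2\tau_v-A$, and radius
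\[
\varrho_v(s):=\max\Bigl\{\frac{\rho_j}{\ell_j}(s-\phi_j\norm{V_v}),\ R_j-\phi_j(\norm{V_v}-s)\Bigr\}.
\]
The root has one chamber piece, the constant $A$.
\end{itemize}
The radius $\varrho_v$ increases from $0$ to $R_j$ with slope at most $\phi_j$. The \emph{chamber} of $v$ is $C_v:=\bigcup_sB(\gamma_v(s),\varrho_v(s))$, and $C_0:=M$. On $C_v$, the least chamber piece of $v$ equals $A-2\tau_v$.

If $u$ is a child of a node $v$ of level $j\ge1$, then $p_u$ is within $\ell_{j+1}$ of a point of $\gamma_v$ where $\varrho_v\ge0.9\phi_j\rho_j$. Hence
\begin{equation}\label{eq:nest}
B(p_u,3\ell_{j+1}+w_j)\subset C_v,\qquad B(e_v,0.9R_j)\subset B(z_v,R_j)\subset C_v.
\end{equation}
Next, let $\pi$ have level $j-1$, and let $g$ be a piece of a node in or before the subtree of $\pi$. Its depth is at most $2\tau_\pi+6\ell_{j-1}$, so
\begin{equation}\label{eq:depth}
g(y)\le A-2\tau_\pi\quad\Longrightarrow\quad\omega(\psi(y))\le10\ell_{j-1}\ \text{ and }\ d(y,a)<2\varrho+w_j.
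\end{equation}

\begin{lemma}\label{lem:local}
Let $g$ be a piece of a node $v$ of level $j\ge1$. Suppose that, at $y$, it exceeds no chamber piece of a proper ancestor of $v$. Then $y$ lies in the chambers of all these ancestors, and $d(y,a)<2\varrho+w_j$. If $g$ is a chamber piece, then also $t(y)\ge t(p_v)+0.8\phi_j\ell_j$.
\end{lemma}
\begin{proof}
We have $y\in C_0$. Suppose that $y$ lies in the chamber of the ancestor of level $i-1$. Then \eqref{eq:depth} gives $d(y,a)<2\varrho+w_i$. If $i<j$, then $2\varrho\le\ell_{i+1}$, so Lemma~\ref{lem:track}(c) and \eqref{eq:nest} place $y$ in the chamber of the ancestor of level $i$. Induction proves the first two claims. The last follows because $\gamma_v$ is outgoing and $R_j\ll\ell_j$.
\end{proof}

Let $\bar t:=t^2/2$ where $t\le1$, and $\bar t:=t-1/2$ elsewhere. Let $U_v$ be $\bar t$ plus the minimum of all pieces of the nodes $0,\dots,v$. By Lemma~\ref{lem:local} and compactness, only the first entry in \eqref{eq:piece} matters near any point. With that entry a piece is $C^1$ and $\Lambda$-Lipschitz. It is also $2$-semiconcave, by Lemma~\ref{lem:comp}(b) and $\omega'(\psi)\le\min\{d_a,\Lambda\}$. So is $\bar t$.

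Lemma~\ref{lem:reg} thus turns $U_v$ into a $32$-smooth function $F_v$ with maximizers $y_v(x)$. We drop the subscript when $v$ is the last node. Since $-6T\le U\le t^2$,
\begin{equation}\label{eq:gap}
F(o)-\inf F\le6T.
\end{equation}
The next lemma shows that the gradient is small only near the end of the track.

\begin{lemma}\label{lem:stat}
If $\norm{\grad F(x)}<1/2$, then $d(x,\Gamma(S))<3$.
\end{lemma}
\begin{proof}
Let $d(y,\Gamma(S))\ge2$. By Lemma~\ref{lem:reg}, it suffices to show that every convex combination of active gradients of $U$ at $y$ has norm at least $1/2$. Write $\nn_a:=\grad d_a(y)$.

\emph{Case 1: $d(y,\Gamma(s_0))<2/\eta$ for some $s_0$.}
If a chamber piece of $v$ were active, Lemma~\ref{lem:local} would give $s_0\ge\tau_v$; for the root this is trivial. The track piece at $s_0$ would then be below $A-2\tau_v$, a contradiction. So only track pieces are active.

Let $\Gamma(s)$ be an active center at distance $r$ from $y$. Comparison with $s_0$ gives $\omega(r)\le4r+O(1)$, so $r\le\Lambda$. Also $r\ge2$. This is assumed if $s=S$. Otherwise it holds because the right derivative of $\omega(d(y,\Gamma(s)))-2s$ is nonnegative and at most $r-2$.

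Let $a=\Gamma(s)$ and $a'=\Gamma(s+l)$, with $l>0$, be active at distances $r<r'$. Let $m$ be their midpoint, and let $m':=\Gamma(s+l/2)$. Since $d(a,a')\ge(1-\eta^2/2)l$, Lemma~\ref{lem:comp}(c) gives $d(m,m')\le\eta l/2$. Minimality gives $d(y,m')^2\ge(r^2+r'^2)/2$. Using Lemma~\ref{lem:comp}(c) again,
\[
\tfrac14(1-\eta^2)l^2\le d(y,m')^2-d(y,m)^2\le\eta lr'+\tfrac14\eta^2l^2.
\]
Thus $l\le5\eta r'$, and $\norm{\nn_a-\nn_{a'}}\le10\eta$ by Lemma~\ref{lem:comp}(a). Fix one active center $a_0$. Every active gradient $\grad\bar t+r\nn_a$ has inner product at least $2(1-10\eta)-1\ge1/2$ with $\nn_{a_0}$, as required.

\emph{Case 2: $y$ is at distance at least $2/\eta$ from the track.}
Call the center of an active piece a \emph{contact} if that piece has nonzero gradient at $y$. If a chamber piece of $v$ gives a contact, then $y\notin C_v$. Every active gradient is $\grad t(y)$, possibly plus a positive multiple of $\nn_a$ for a contact $a$.

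For a contact $a\ne o$, let $X_a\in T_aM$ be the unit vector toward $y$. We claim that
\begin{equation}\label{eq:foot}
\ip{\grad t(a)}{X_a}\ge-2\eta.
\end{equation}
Let $\dot d$ be the left derivative of the distance from $y$ to the center, as the center moves along its track or axis. These curves are outgoing, so it suffices to show that $\dot d\le\eta$. For a track piece, minimality gives $\dot d\le2/\omega'(d(y,a))\le\eta$. An active chamber piece is not the first of its chamber, because that one exceeds the track piece with the same center. Minimality of $(d-\varrho_v)/(w_j+\varrho_v)$ and Lemma~\ref{lem:local} then give $\dot d\le2\dot\varrho_v\le2\phi_j\le\eta$. This proves \eqref{eq:foot}.

By convexity of $t$ on the geodesic from $a$ to $y$, we obtain $\ip{\grad t(y)}{\nn_a}\ge-2\eta$. This also holds for $a=o$.

Next, we claim that any two distinct contacts can be labeled $a,a'$ so that
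\begin{equation}\label{eq:order}
t(a')-t(a)\ge(1-2\eta^2)\,d(a,a').
\end{equation}
This is clear if they lie on one outgoing curve. Every center of a node $v$ lies on the outgoing curve formed by $\Gamma([0,\tau_v])$ and $\gamma_v$. So the only remaining case is that $a$ comes from a chamber piece of a node $v$, of level $j$, and $a'$ comes from a later node.

Since $y\notin C_v$, Lemma~\ref{lem:local} shows that the later node is not a descendant of $v$. Hence an outgoing curve leads from $e_v$ to $a'$. Its length is at least $R_j/2$. Indeed, otherwise $a'$ would be the center of a track piece of the next sibling of $v$, and Lemma~\ref{lem:local} and \eqref{eq:nest} would give $y\in C_v$. Now follow $\gamma_v$ from $a$ to $z_v$, jump to $e_v$, and continue to $a'$. The jump has length at most $\ell_{j+1}\ll R_j$, and the rest is outgoing. This proves \eqref{eq:order}.

By \eqref{eq:order} and convexity of $t$, we have $\norm{\grad d_a(a')-\grad t(a')}\le2\eta$. With \eqref{eq:foot}, this gives $\ip{\grad d_a(a')}{X_{a'}}\ge-4\eta$. Convexity of $d_a$ on the geodesic from $a'$ to $y$ then yields $\ip{\nn_a}{\nn_{a'}}\ge-4\eta$.

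By Carath\'eodory's theorem, a convex combination of active gradients is a nonnegative combination of at most $n+2$ unit vectors, in which $\grad t(y)$ has coefficient $1$. Their pairwise inner products are at least $-4\eta$. Its squared norm is therefore at least $1-4\eta(n+1)>1/4$.
\end{proof}

\subsection{Stochastic Gradient and Hidden Nodes}
For $v\ge1$, put $\delta_v(x):=\grad F_v(x)-\grad F_{v-1}(x)$. Call a piece of $v$ \emph{responsible} at $x$ if, at $y_{v-1}(x)$, it is below all pieces of earlier nodes.

\begin{lemma}\label{lem:incr}
Let $v$ have level $j$, and let $\delta_v(x)\ne0$. Then $v$ has a responsible piece, and every such piece satisfies $d(x,a)\le2\varrho+2w_j$. Both $y_{v-1}(x)$ and $y_v(x)$ are within $\sqrt{\ell_{j-1}}$ of $x$, and
\[
\norm{\delta_v(x)}\le\min\Bigl\{10\sqrt{\ell_{j-1}},\ \frac{100\,w_j^2}{d(x,\gamma_v)}\Bigr\}.
\]
For each $x$, at most nine nodes of each level have $\delta_v(x)\ne0$.
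\end{lemma}
\begin{proof}
We have $y_v(x)\ne y_{v-1}(x)$ and $U_v\le U_{v-1}$, so a responsible piece exists. Moreover, a piece of $v$ is active for $U_v$ at $y_v(x)$. Otherwise $y_v(x)$ would be a local, hence global, maximizer in the definition of $F_{v-1}(x)$.

By Lemma~\ref{lem:local}, both points lie in the chamber of the parent $\pi$. By \eqref{eq:depth}, the pieces active there, for $U_{v-1}$ and $U_v$ respectively, have gradient norm at most $\sqrt{20\ell_{j-1}}$. Lemma~\ref{lem:reg} now bounds $\norm{\grad F_{v-1}(x)}$ and $\norm{\grad F_v(x)}$ by $5\sqrt{\ell_{j-1}}$. This gives the distance bounds and the first bound on $\delta_v$. It also gives $d(x,p_v)\le2\ell_j$, so the count follows from Lemma~\ref{lem:track}(d).

For the second bound, we may assume that $r:=d(x,\gamma_v)\ge10w_j$. A responsible piece is then a chamber piece. Hence $r\le3R_j\le w_j^2$, and both maximizers $y$ satisfy
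\[
t(y)\ge t(p_v)+\phi_j\ell_j/2,\qquad d(y,\gamma_v)\ge r-w_j.
\]
We examine the pieces that could be active at $y$.
\begin{itemize}
\item A track piece would have its center within $w_j$ of $y$, by \eqref{eq:depth}. The display excludes this.
\item Chamber pieces of nodes before $\pi$ exceed $A-2\tau_\pi$. Active chamber pieces of $\pi$ have zero gradient.
\item A chamber piece of a node strictly between $\pi$ and $v$ has $t(a)\le t(p_v)+\ell_{j+1}$ and is active only within $3R_j$ of $a$. The display excludes this too.
\item An active chamber piece of $v$ has $2\varrho+w_j>r-w_j$. Its gradient norm is at most $w_j^2/\varrho\le3w_j^2/r$.
\end{itemize}
Thus $\grad F_{v-1}(x)$ and $\grad F_v(x)$ have norm at most $4w_j^2/r$.
\end{proof}

Define the \emph{weight} of a node $v$ of level $j$ by
\[
W_v(x):=\phi_j^{-2}\max\{1,\norm{\delta_v(x)}^2\}\quad\text{if }\delta_v(x)\ne0,
\]
and by $W_v(x):=0$ otherwise. Let $\overline W_u(x)$ be the total weight of the subtree of $u$. For nodes of level $j$, Lemma~\ref{lem:incr} gives
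\begin{equation}\label{eq:weight}
\overline W_u(x)\preceq\ell_{j-1},\qquad W_u(x)\preceq\ell_{j-1}^2/d(x,\gamma_u)^2.
\end{equation}
Let $\bar\sigma:=\sigma/(4\eps)$ and $\mathsf p_v(x):=\min\{1,W_v(x)/\bar\sigma^2\}$, read as $1$ if $\sigma=0$. With $\theta$ uniform on $[0,1]$, define
\begin{equation}\label{eq:oracle}
\mathsf G(x,\theta):=\grad F_0(x)+\sum_{v:\,\delta_v(x)\ne0}\frac{\mathbf 1[\theta\le\mathsf p_v(x)]}{\mathsf p_v(x)}\,\delta_v(x).
\end{equation}
Its mean is $\grad F(x)$. A term of level $j$ has standard deviation at most $\phi_j\bar\sigma$. By Minkowski's inequality, the sum has standard deviation at most $9\bar\sigma\sum_j\phi_j\le\bar\sigma$. So (C1) holds with $\bar\sigma$ for every value of the $\xi$'s.

The following estimate is the core of the lower bound. It says that subtrees further along the track have little expected weight at any given point.

\begin{lemma}\label{lem:hide}
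Let $u_1,\dots,u_{N_j}$ be the children of $\pi$, of level $j\le J-1$. For $1\le i_0<N_j$ and $x\in M$,
\[
\sum_{i>i_0}(i-i_0)\,\ell_j\,\E\bigl[\overline W_{u_i}(x)\bigm|\F_{u_{i_0+1}-2}\bigr]\le\phi_j.
\]
\end{lemma}
\begin{proof}
We omit the subscript $j$ and the conditioning, and write $P:=\ell_{j-1}$, $\ell':=\ell_{j+1}$, and $w':=w_{j+1}$.

If $\overline W_{u_i}(x)\ne0$, then $d(x,p_{u_i})\le2\ell$, so $|t(x)-t(q_{u_i})|\le4\ell$. By Lemma~\ref{lem:track}(d), this leaves at most $17$ indices $i$, and they are determined by $\F_\pi$. For $u=u_i$, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\,\overline W_u(x)\ll1/\ell\quad(i=i_0+1),\qquad\E\,\overline W_u(x)\ll1/P\quad(i\ge i_0+2).
\end{equation}

Given $\F_{u-1}$, the vector $V_u$ is uniform in a ball of radius $\phi\ell$. Let $y$ be $\F_{u-1}$-measurable. If $d(y,\gamma_u)\le r$, then Lemma~\ref{lem:comp}(a) puts $V_u$ within $2\ell r/d(y,p_u)$ of the line spanned by $\Exp_{p_u}^{-1}y$. Since $n\ge\nu$, comparing volumes gives
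\begin{align}
\Prob\bigl(d(y,\gamma_u)\le r\mid\F_{u-1}\bigr)&\preceq\bigl(r/d(y,p_u)\bigr)^{\nu-1},\label{eq:line}\\
\Prob\bigl(d(y,\Exp_{p_u}(\vartheta V_u))\le r\mid\F_{u-1}\bigr)&\preceq(r/\ell)^\nu\qquad(\phi\le\vartheta\le1).\label{eq:point}
\end{align}
These bounds hold for every nonroot node, with the parameters of its level.

Assume first that $P=\ell^\lambda$, which fails only for $j=1$ under (A2). We use the following negative exponents.
\[
\begin{array}{l|rr}
&\nu=12&\nu=18\\\hline
E_1=1+\lambda-(\nu-1)(\beta-\lambda/2)&-0.026&-0.045\\
E_2=\lambda-1-0.04\nu&-0.24&-0.30\\
E_3=2\lambda-(\nu-1)(0.96-\lambda/2)&-1.26&-1.41\\
E_4=3\lambda-2-0.192(\nu-3)&-0.008&-0.62\\
E_5=3\lambda-2-(\nu-2)(1-\beta)&-0.02&-0.06\\
E_6=1+\lambda-\nu(1-1/\lambda)&<-0.08&<-2.9\\
E_7=\lambda+2-2/\lambda^2-(\nu-1)(1-1/\lambda)&<-0.18&<-2.5
\end{array}
\]

\emph{Step 1: a track piece of $u$ is responsible.}
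Let $u^-:=u_{i-1}$, $y:=y_{u-1}(x)$, and $r:=d(y,p_u)$. Lemma~\ref{lem:local} gives $d(y,\gamma_u)<w$. By \eqref{eq:line}, the case $r>R/2$ has probability $\preceq(w/R)^{\nu-1}$.

If $r\le R/2$, then $y\in C_{u^-}$ by \eqref{eq:nest}. The piece is then below $A-2\tau_{u^-}$ at $y$, and its depth is at most $2\tau_{u^-}+6\ell$. Hence $d(y,\gamma_u)<w'$, which has probability $\preceq(w'/(r+w'))^{\nu-1}$ given $\F_{u-1}$. The node $u-1$ has level $j+1$, and $p_u=z_{u-1}$. By Lemma~\ref{lem:incr},
\[
r+w'\ge d(y_{u-2}(x),z_{u-1}).
\]
Integrating \eqref{eq:point} for the node $u-1$ shows that the case $r\le R/2$ has probability
\begin{equation}\label{eq:tip}
\preceq(w'/\ell')^{\nu-1}\quad\text{given }\F_{u-2}.
\end{equation}
Since $w'/\ell'\le w/R$, the expected value of $W_u(x)$ on the event of Step~1, given $\F_{u-2}$, is $\preceq P(w/R)^{\nu-1}\preceq\ell^{E_1}/\ell$. This suffices for $i=i_0+1$.

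Let $i\ge i_0+2$. The event $d(x,z_{u^-})\le\ell^{0.96}$ belongs to $\F_{u-2}$ and has probability $\preceq\ell^{-0.04\nu}$ by \eqref{eq:point}. It contributes $\preceq\ell^{E_1+E_2}/P$. Outside it, $d(x,p_u)\ge\ell^{0.96}/2$, whereas Step~1 requires $d(x,\gamma_u)\le2w$. By \eqref{eq:line}, the complement contributes $\preceq\ell^{E_3}/P$.

\emph{Step 2: a chamber piece of $u$ is responsible.}
Then $d(x,p_u)\ge\phi\ell/2$. If the radius is at most $2\rho$, then $d(x,\gamma_u)\le5\rho$. Integrating the second bound of \eqref{eq:weight} against \eqref{eq:line} gives a contribution
\[
\preceq P^2\rho^{\nu-3}\ell^{1-\nu}=\ell^{E_4}/P.
\]
If the radius exceeds $2\rho$, then $d(x,z_u)\le2R/\phi$ and $d(x,\gamma_u)\le3R$. The joint event $d(x,z_u)\le2R/\phi$, $d(x,\gamma_u)\le r$ confines $V_u$ to a cylinder of length $\preceq R$ and radius $\preceq r$. For $r\le3R$, its probability is $\preceq(R/\ell)(r/\ell)^{\nu-1}$. The contribution is
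\[
\preceq P^2R^{\nu-2}\ell^{-\nu}=\ell^{E_5}/P.
\]

\emph{Step 3: descendants of $u$.}
The first child has weight $\preceq\ell$, and its weight vanishes unless $x$ is within $2\ell'$ of $\Exp_{p_u}(2\phi V_u)$. By \eqref{eq:point}, it contributes $\preceq\ell^{E_6}/P$.

The other descendants have zero weight unless $d(x,\gamma_u)\le3\ell'$ and $d(x,p_u)\ge\phi\ell$. This event belongs to $\F_u$ and has probability $\preceq(\ell'/\ell)^{\nu-1}$. The descendants of level at least $j+2$ have total weight $\preceq\ell'$, so they contribute $\preceq\ell^{E_6}/P$.

Given $\F_u$, at most $17$ other children $v$ matter. For each, $p_v=z_{v-1}$, where $v-1>u$ has level $j+1$ or $j+2$. From \eqref{eq:weight}, \eqref{eq:line}, and \eqref{eq:point},
\[
\E[W_v(x)\mid\F_{v-1}]\preceq\frac{\ell^2}{d(x,p_v)^2},\qquad\E[W_v(x)\mid\F_{v-2}]\preceq\frac{\ell^2}{\ell_{j+2}^2}.
\]
These children contribute $\preceq\ell^{E_7}/P$. Steps 1--3 prove \eqref{eq:goal} when $P=\ell^\lambda$.

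\emph{Step 4: level $1$ under (A2).}
By \eqref{eq:weight}, it suffices to show that $\Prob(\overline W_u(x)\ne0)\ll T^{-2}$. Estimate \eqref{eq:tip} remains valid, and its right side is $\preceq T^{-2.08}$. In every other case of Steps 1--3, $\gamma_u$ passes within $r$ of an $\F_{u-1}$-measurable point $y$ at distance $s$ from $p_u$. Here either $r=w$ and $s\ge R/2$, or $r=3R$ and $s\ge\phi\ell/2$. In both cases, $\sqrt T\le r\le T$ and $s\ge T^{0.01}r$.

The Euclidean component of $\grad t$ is constant on rays from $o$, and its differential has norm at most $2/t$. It vanishes on the stem of the root. Since $\Gamma$ is outgoing and $S\le3T$, its norm is at most $6\eta$ on the track. Every possible direction of $\gamma_u$ therefore has an $M'$-component of norm at least $1/2$.

Along the ray in such a direction, the Ricci curvature is at most $-\chi_0^2/4$. Let $H$ be the Laplacian of $d_{p_u}$ along the ray. The Hessian of $d_{p_u}$ is positive semidefinite, so the Riccati equation gives $H'\ge-H^2+\chi_0^2/4$. Since $H\to\infty$ at $p_u$, it follows that $H\ge\chi_0/2$. As $H$ is the logarithmic derivative of the volume density, that density is at least $e^{\chi_0(s-1)/2}$ beyond radius $s$.

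If the ray passes within $r$ of $y$, its part between radii $s$ and $s+1$ lies in $B(y,3r)$. By Lemma~\ref{lem:comp}(d), these directions have spherical measure at most
\[
C_n(3r)^n\exp\bigl(3n\chi r-\chi_0(s-1)/2\bigr)\le T^{-3}
\]
for large $T$. The direction of $\gamma_u$ has density $\preceq1$, so \eqref{eq:goal} follows.
\end{proof}

\subsection{Matching Bounds on Number of Steps}
Lemmas \ref{lem:stat} and \ref{lem:hide} lead to the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{asm}. There are $c_n>0$, depending only on $n$, and $\eps_0>0$, depending only on $M$, $L$, and $\Delta$, such that
\[
c_n\frac{L\Delta}{\eps^2}\Bigl(1+\frac{\sigma^2}{b\eps^2}\Bigr)\le K_\eps(b)\le33\,\frac{L\Delta}{\eps^2}\Bigl(1+\frac{\sigma^2}{b\eps^2}\Bigr)
\]
for all $0<\eps\le\eps_0$, $\sigma\ge0$, $b\in\mathbb N$, and $o\in M$. RSGD with a constant step size attains the upper bound.
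\end{theorem}
\begin{proof}
For the upper bound, take
\[
\alpha:=\frac1L\Bigl(1+\frac{4\sigma^2}{b\eps^2}\Bigr)^{-1},\qquad K:=\Bigl\lceil\frac{8\Delta}{\alpha\eps^2}\Bigr\rceil,
\]
and output one of $x_0,\dots,x_{K-1}$ uniformly at random. Lemma~\ref{lem:upper} gives $\E\norm{\grad f(\hat x)}^2\le\eps^2/2$. Markov's inequality proves the claim when $\eps^2\le L\Delta$.

For the lower bound, let $f:=(512\eps^2/L)F$, and scale \eqref{eq:oracle} accordingly. In the original metric, $f$ is $L$-smooth, its gap is at most $\Delta$ by \eqref{eq:gap}, and the variance is at most $\sigma^2$. The gradient norm of $f$ is $4\eps$ times that of $F$ in the rescaled metric. By Lemma~\ref{lem:stat}, a successful algorithm must output a point within rescaled distance $3$ of $\Gamma(S)$.

Fix an algorithm, and let it continue arbitrarily after its output. Say that a step with query point $x$ \emph{exposes} $v$ if $\delta_v(x)\ne0$ and one of its $b$ samples has $\theta\le\mathsf p_v(x)$. Put $\mathsf q:=\min\{1,b/\bar\sigma^2\}$, read as $1$ if $\sigma=0$. Nonzero weights are at least $1$. So, given $x$ and the $\xi$'s, the step exposes $v$ with probability at most $\mathsf qW_v(x)$.

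\emph{Checkpoints.}
Let $m_1<\dots<m_Q$ be the second-to-last children of the branching nodes of level $J-1$. Then
\[
Q=\prod_{j=1}^{J-1}(N_j-1)\ge\frac{T}{2\ell_{J-1}}.
\]
Put $m_{Q+1}:=\infty$ and $\iota(v):=\min\{i:m_i\ge v\}$.

Every node $v>m_i+1$ lies in the subtree of a later sibling of an ancestor of $m_i$, at some level $j\le J-1$. Suppose that this is the $l$-th later sibling. A subtree of level $j$ contains at most $\ell_j/2$ checkpoints, so $\iota(v)-i\le l\ell_j$. Also, the first later sibling $u$ satisfies $m_i\le u-2$, because $m_i$ is not a last child. Summing Lemma~\ref{lem:hide} over the ancestors gives, for every $x$,
\begin{equation}\label{eq:jump}
\sum_{v>m_i+1}(\iota(v)-i)\,\E[W_v(x)\mid\F_{m_i}]\le\sum_j\phi_j\le\frac1{200}.
\end{equation}
The remaining node $m_i+1$ has weight at most $W_*:=100\ell_{J-1}\phi_J^{-2}$. Both $W_*$ and $\ell_{J-1}$ are bounded in terms of $n$. Put
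\[
D:=1+\lfloor1/(100W_*\mathsf q)\rfloor,\qquad\text{so that }D\mathsf q\le2.
\]

\emph{Phases.}
Divide the run into phases, starting with phase $1$. Phase $i\le Q$ ends as soon as a step exposes a node greater than $m_i$. The next phase is then $\iota(v)$, where $v$ is the greatest node exposed. If $D$ steps pass without such an exposure, phase $i+1$ begins.

Call a phase \emph{full} if it occurs and lasts $D$ steps. The number of phases among $1,\dots,Q$ that are not full is at most $\sum_iZ_i$, where
\begin{align*}
Z_i:={}&\mathbf 1[\text{one of the first $D-1$ steps of phase $i$ exposes }m_i+1]\\
&+\sum_{\text{steps of phase }i}\ \sum_{v>m_i+1}(\iota(v)-i)\,\mathbf 1[\text{the step exposes }v].
\end{align*}

To bound $\E Z_i$, consider the \emph{truncated run}. It uses the same seed and samples, but omits the terms $v>m_i$ from \eqref{eq:oracle} and ignores these nodes in the rule for phases. Its phase $i$ always occurs and lasts $D$ steps. If phase $i$ occurs in the true run, no node greater than $m_i$ was exposed before it. The two runs then start phase $i$ at the same step and have the same query points until the true phase ends. Thus $Z_i$ is at most the same expression evaluated at the $D$ query points and batches of the truncated phase.

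The truncated run is independent of the $\xi_v$ with $v>m_i$. Its phase $i$ starts at a stopping time, so each of these batches is independent of the preceding history and of the $\xi$'s. By \eqref{eq:jump},
\[
\E Z_i\le(D-1)\mathsf qW_*+D\mathsf q/200\le0.02.
\]
By Markov's inequality, at least $Q/2$ phases are full with probability at least $0.96$.

\emph{The output.}
Suppose that $K<DQ/2$. On the event just described, the first $K$ steps expose no node greater than $m_Q$. The output then equals that of the run truncated at $m_Q$, which is independent of $\xi_u$ for the last node $u$. This node has level $1$, and $\Gamma(S)=z_u$. By \eqref{eq:point}, the truncated output is within $3$ of $\Gamma(S)$ with probability at most $0.01$.

The algorithm therefore succeeds with probability at most $0.05$ on average over the $\xi$'s, and hence on some fixed instance. We conclude that
\[
K_\eps(b)\ge\frac{DQ}2\ge\frac{T}{400W_*\ell_{J-1}}\max\Bigl\{1,\frac{\sigma^2}{16b\eps^2}\Bigr\}.
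\]
No requirement on $T$ involved $\sigma$, $b$, or $o$. This completes the proof.
\end{proof}

\subsection{Critical Batch Size}
Following \cite{SI}, the SFO complexity is the number of steps times the batch size. Theorem~\ref{thm:main} determines both quantities for the best possible algorithm.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, let $\sigma\ge\eps$ and $b^\star:=\sigma^2/\eps^2$. Up to factors depending only on $n$,
\[
K_\eps(b)\asymp\frac{L\Delta}{\eps^2}\max\Bigl\{1,\frac{b^\star}b\Bigr\},\qquad bK_\eps(b)\asymp\frac{L\Delta}{\eps^2}\max\{b,b^\star\}.
\]
The least SFO complexity has order $L\Delta\sigma^2\eps^{-4}$. The number of steps and the SFO complexity are both of minimal order exactly when $b\asymp b^\star$.
\end{corollary}
\begin{proof}
The two formulas restate Theorem~\ref{thm:main}. The first is of minimal order exactly when $b^\star=O(b)$, and the second exactly when $b=O(b^\star)$.
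\end{proof}

This corollary concerns the gradient norm, whereas \cite[Theorem 3.10]{SI} uses a variational inequality measure. It also needs no bound on the iterates or on the gradients.

\section{Conclusion}\label{sec:concl}
We have strengthened the upper bound of Sakai and Iiduka for $L$-smooth objectives to a two-sided bound that covers all randomized algorithms and all batch sizes. It holds on each Hadamard manifold of bounded curvature and dimension at least $18$, and on each symmetric one of dimension at least $12$. On these manifolds, larger batches give a linear speedup up to order $\sigma^2/\eps^2$ and at most a constant factor beyond it.

The proof gives extremely small values of $c_n$ and $\eps_0$, so the result describes orders of growth and not performance at moderate accuracy. We do not claim that the dimensions $12$ and $18$ are the least possible. Finding the least dimension, and deciding whether it depends on the manifold, are left open.

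\end{document}
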